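# Stable Sparse Online Learning Needs Quadratically Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse online learner holds few nonzero weights at a time, but features keep entering and leaving its model. Ma and Zheng (2016) identified this turnover as a central weakness of truncated gradient methods. We determine how much of it is unavoidable. Suppose that $k$ of $p$ features predict a data stream perfectly. We show that every learner with sublinear regret must, on some such stream, use about $k^2\log p$ different features. The bound holds for randomized learners with unlimited computation, on streams fixed in advance. For the hinge and logistic losses it holds whenever $p$ exceeds a fixed power of $k$, and a nearly quadratic bound persists when each example has four nonzero entries. For least squares it holds with $\log p$ an arbitrarily small power of $k$, and it extends to nonlinear predictors. An upper bound matches up to factors polylogarithmic in $k\log p$ and the horizon $T$. With randomly drawn examples, $O(k\log T)$ features suffice.

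## 1 Introduction

Large prediction problems often come with far more candidate features than a deployed model can use. Each feature that enters the model has to be measured, maintained and explained. When the model is trained online, this cost arises for every feature that is ever selected, including those that are later dropped.

The standard methods of sparse online learning act on the current weight vector. They include truncated gradient (Langford et al., 2009), forward-backward splitting (Duchi and Singer, 2009) and regularized dual averaging (Xiao, 2010). Ma and Zheng (2016) observed that the set selected by truncated gradient oscillates during training and depends strongly on the order of the examples. They reduce both effects by combining frequency-dependent truncation with stability selection (Meinshausen and Bühlmann, 2010). Steinhardt et al. (2014) control the support under statistical conditions on the design. Foster et al. (2016) limit the features read in each round, but let them change freely. This leaves a basic question: *how many features must a learner ever select in order to compete with the best $k$?*

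Closely related questions have been studied for prediction with experts. Optimal regret requires polynomially many switches between experts (Altschuler and Talwar, 2018). A recent preprint, *A Few Experts Suffice* (2026), shows that polylogarithmically many *distinct* experts nevertheless give near-optimal regret. Treating each support as an expert then bounds the number of selected features by a polynomial in $k$, $\log p$ and $\log T$. For covering constraints, online set cover needs only $k$ times logarithmic factors (Alon et al., 2009). One might hope for the same in linear prediction, where we know of no earlier lower bound that is superlinear in $k$.

In this paper, we show that the answer is $k^2\log p$, up to lower-order logarithms. A support carries about $k\log p$ bits. We construct streams that disclose these bits a few at a time, so that a typical disclosure forces the learner to select $\Omega(k)$ new features. The difficulty is that the learner may take arbitrary real combinations of all the features it already has. Our construction has three components. First, the features are local views of an error-correcting code. Second, a closure operation accounts for everything that the learner can reach cheaply from its present features. Third, a random sequence of constraints keeps moving the target outside this closure.

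Encoding local views as features is familiar from hardness reductions (Arora et al., 1997). We use expander codes (Sipser and Spielman, 1996) and tensor powers of the code of Guruswami et al. (2009). Our arguments are related to list recovery for expander and tensor codes (Hemenway and Wootters, 2015; Hemenway et al., 2017). Here, however, we must control approximate real-valued solutions, which need not be combinations of codewords.

Section 2 gives the setting and the learner used for the upper bound. Section 3 describes the three components. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. Proofs are in the appendices.

## 2 Sparse Online Learning with a Stable Active Set

A stream of examples $(x_t,y_t)\in\mathbb R^p\times\mathbb R$, $t=1,\dots,T$, is fixed in advance. In round $t$ the learner chooses $w_t\in\mathbb R^p$, possibly at random. It then sees the whole example and incurs the loss $f_t(w_t)=l(\langle w_t,x_t\rangle,y_t)$. Its regret against $w^*$ is
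$$R_T(w^*)=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(w^*)\bigr).$$
A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. In classification, a *mistake* is a round with $y_t\langle w_t,x_t\rangle\le0$.

**Definition 1 (footprint).** The active set at time $t$ is $\Omega_t=\bigcup_{\tau\le t}\operatorname{supp}(w_\tau)$. A learner has *footprint* at most $m$ if $|\Omega_T|\le m$ on every run.

Every member of $\Omega_T$ has entered the support at least once. A lower bound on the footprint is therefore also a lower bound on the number of support changes. Conversely, $\Omega_t$ is an active set that never oscillates. Our lower bounds place no restriction on the learner's memory, running time or weight norm.

For the upper bound, we run online gradient descent (Zinkevich, 2003) separately on every set $S$ of $k$ features, and call its iterates $e^S_t$. These runs are only simulated. A *thread* takes a weight sequence $b_t$ and tries to improve it by admitting a single set $S$.

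> **Algorithm 1: one thread.**
>
> **Input:** a sequence $b_t$ and a rate $\eta\le1/2$. Let $h=48\log\bigl(16T\binom pk\bigr)$.
>
> 1. Draw $\theta_S=h-48\xi_S$, with independent standard exponentials $\xi_S$. If some $\theta_S\le0$, output $b_t$ in every round.
> 2. Maintain the scores $s_t(S)=\sum_{\tau\le t}\bigl[\eta\bigl(f_\tau(b_\tau)-f_\tau(e_\tau^S)\bigr)-\eta^2\bigr]$. Output $b_t$ through the first round in which some $s_t(S)\ge\theta_S$. *Admit* that $S$, breaking ties in a fixed order.
> 3. With $Z_t=\exp(s_t(S)-\theta_S)$, output $(b_t+Z_{t-1}e^S_t)/(1+Z_{t-1})$ through the first round in which $Z_t\ge e^3$. Then *retire*, and output $b_t$ thereafter.

Threads are run in series, each taking the output of the previous one. Committing at a random threshold goes back to Awerbuch et al. (1996), and the serial arrangement is that of online boosting (Beygelzimer et al., 2015).

## 3 Destabilizing Streams for Sparse Learning

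### 3.1 Features from Local Codes

A *block system* has a finite set $X$ of points and $k$ blocks. Each block is a set of $n$ points, and each point lies in exactly $D$ blocks. There is a finite alphabet $\Sigma$, and each block $b$ has a local code $C_b\subseteq\Sigma^b$. A *word* is an element $z\in\Sigma^X$ with $z|_b\in C_b$ for every $b$.

The *features* are the pairs $(b,c)$ with $c\in C_b$. A *symbol* is a pair $(i,\sigma)\in X\times\Sigma$. The feature $(b,c)$ *contains* the $n$ symbols $(i,c_i)$, $i\in b$. Each word $z$ gives a $k$-sparse vector $w^z$, the indicator of the features $(b,z|_b)$.

For a real weight vector $w$ and $i\in b$, define the marginal
$$\mu_{b,i}(\sigma)=\sum_{c\in C_b:\;c_i=\sigma}w_{b,c}.$$
Fix one block $b(i)$ through each point $i$. The *consistency rows* are the coefficient vectors of the linear forms $\mu_{b,i}(\sigma)-\mu_{b(i),i}(\sigma)$, for $i\in b$ and $b\ne b(i)$. Let $\mathcal R$ be the list of these rows, and put
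$$\operatorname{dis}(w)=\sum_{a\in\mathcal R}|\langle a,w\rangle|.$$
Then $\operatorname{dis}(w^z)=0$ for every word $z$.

A *pin* is a pair $\pi=(i,A)$ with $A\subseteq\Sigma$. Its row $a_\pi$ is defined by $\langle a_\pi,w\rangle=\sum_{\sigma\in A}\mu_{b(i),i}(\sigma)$. A word *satisfies* the pin if $z_i\in A$, in which case $\langle a_\pi,w^z\rangle=1$. Given a tolerance $\delta$, a vector $w$ *meets* the pin if
$$\operatorname{dis}(w)\le\delta\qquad\text{and}\qquad\langle a_\pi,w\rangle\ge\tfrac12 .$$

### 3.2 Closure of the Active Set

For a set $P$ of features or local codewords, let $\Gamma(P)$ be the set of symbols that they contain. A local code is *$(K,\alpha)$-expanding* if $|\Gamma(P)|\ge\alpha n|P|$ for every subset $P$ of size at most $K$.

A feature whose symbols mostly lie in $\Gamma(\Omega)$ may combine cheaply with the features in $\Omega$. We therefore give all such features to the learner for free, and repeat. Expansion makes this process stop early (Lemma 1). We use the resulting closure to establish the following property.

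**Definition 2 (rigidity).** A block system is *$(L,M,g,\delta)$-rigid* if every set $\Omega$ of at most $L$ features can be assigned at most $M$ symbols, called *old*, so that the following holds. If $\{i\}\times A$ contains no old symbol, then every $L$-sparse vector that meets $(i,A)$ has at least $g$ nonzero coordinates outside $\Omega$. The system is *nonnegatively rigid* if this holds for nonnegative vectors.

### 3.3 Sequential Pinning

A *pinning tree* of depth $r$ and branching $2M$ is a complete rooted tree with the following labels. Each internal node has a point $i$. Its outgoing edges carry pins $(i,A_1),\dots,(i,A_{2M})$, where the sets $A_1,\dots,A_{2M}$ are pairwise disjoint. For every path from the root to a leaf, some word must satisfy all the pins on the path.

A *pinned stream* is generated by choosing such a path uniformly at random. The rounds are divided into $r$ consecutive phases, each of length at least $\lfloor T/r\rfloor$. Within a phase, examples are drawn independently from a distribution determined by the corresponding pin. A word satisfying the whole path will provide one sparse predictor that is perfect in every phase.

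## 4 Properties of Stable Sparse Online Learning

**Lemma 1.** *Suppose that all local codes are $(K,\alpha)$-expanding, with $0<\alpha\le1$ and $K\ge 2DL/\alpha+1$. Every set $\Omega$ of at most $L$ features lies in a set $\bar\Omega$ of at most $2DL/\alpha$ features such that each feature outside $\bar\Omega$ contains more than $\alpha n/(2D)$ symbols outside $\Gamma(\bar\Omega)$.*

*Proof.* See Appendix A.

**Lemma 2.** *Suppose that a system is $(L,M,g,\delta)$-rigid and has a pinning tree of depth $r\le T$ and branching $2M$. Call round $t$ stalled if no vector supported on $\Omega_t$ meets the current pin. On a pinned stream, a learner with footprint at most $\min\{L,gr/4\}$ has at least $T/8$ stalled rounds in expectation. The same holds for nonnegative rigidity, with stalling defined by nonnegative vectors.*

*Proof.* See Appendix B.

The task is thus to make both $g$ and $r$ large. The next two lemmas do so, first for nonnegative vectors and then for all vectors.

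**Lemma 3.** *There is an absolute constant $n$ with the following property. Let $k$ be sufficiently large, and let $j\ge1$ and $L\ge kj$ be integers. Put $M=16nL$ and $q=(2M)^{12}$. There is a system with $k$ blocks of size $n$, $D=2$ and $\Sigma=\mathbb Z_q^j$ that is nonnegatively $(L,M,k/64,1)$-rigid. It has a pinning tree of depth $kj$ and branching $2M$, in which each pin fixes one of the $j$ digits at a point.*

*Proof.* See Appendix C.

**Lemma 4.** *Fix $D\ge2$, and let $n$ be a sufficiently large power of two. Put $k=Dn^{D-1}$, $L=n^{2D}$ and $M=4DnL$. There is an $(L,M,g,\delta)$-rigid system with $k$ blocks of size $n$ and $2^{\Theta(n)}$ features, where $g=\Theta(k)$ and $\delta=\Theta(1)$. It has a pinning tree of branching $2M$ and depth $\Theta\bigl(n^D/(\log n)^{D(2D-1)}\bigr)$. The implied constants depend only on $D$.*

*Proof.* See Appendix D.

Classification examples can express inequalities, and so they can enforce nonnegativity. Lemma 3 then gives the first main result.

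**Theorem 1 (classification).** *There are absolute constants $c,C>0$ such that the following holds for $k\ge C$, $p\ge k^C$ and $T\ge k\log p$. For every learner with footprint at most*
$$\frac{c\,k^2\log p}{\log(k\log p)},$$
*there is a stream in $[-1,1]^p\times\{\pm1\}$ with these properties.*

1. *A $k$-sparse vector $w^*$ with $\|w^*\|_1\le(k\log p)^C$ satisfies $y_t\langle w^*,x_t\rangle\ge1$ for all $t$.*
2. *The expected number of mistakes is at least $cT/(k^2\log p)$. So is $\mathbb ER_T(w^*)$, for both the hinge loss and the logistic loss.*

**Corollary 1 (sparse data).** *There are absolute constants $c,C>0$ such that for every $k\ge C$ there is $p\le k^C$ with the following property. For $T\ge k$, every learner with footprint at most $ck^2/\log^2k$ makes at least $T/k^C$ expected mistakes on some stream with at most four nonzero entries per example. The stream lies in $[-1,1]^p\times\{\pm1\}$ and is separated with margin one by a $k$-sparse vector of $L_1$ norm at most $k^C$.*

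*Proof of Theorem 1 and Corollary 1.* See Appendix E.

Noiseless regression expresses only equations, so the learner can exploit cancellation between positive and negative weights. Lemma 4 shows that this does not remove the quadratic cost.

**Theorem 2 (regression).** *For every integer $D\ge2$ there are constants $c,C>0$ and infinitely many pairs $(k,p)$, with $\log p=\Theta(k^{1/(D-1)})$, for which the following holds. Let $T\ge k^2$. For every learner with footprint at most*
$$\frac{c\,k^2\log p}{(\log k)^{2D^2}},$$
*there are a $k$-sparse $w^*$ with $\|w^*\|_1\le k^C$ and a stream with $x_t\in[-1,1]^p$ and $y_t=\langle w^*,x_t\rangle\in\{\pm1\}$ such that*
$$\mathbb E\sum_{t=1}^T(\langle w_t,x_t\rangle-y_t)^2\ge T/32.$$

*There is also a random noiseless stream, with Gaussian features in each phase and standard Gaussian responses, on which this bound holds for nonlinear learners. Such a learner chooses $\Omega_t\supseteq\Omega_{t-1}$ before round $t$, within the same budget. It may then predict by any function of the past examples and of the coordinates of $x_t$ in $\Omega_t$.*

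*Proof.* See Appendix F.

Predicting zero has total loss $T$. Below the stated footprint, a learner therefore does only a constant factor better than one that uses no features at all.

The last result shows that both theorems are nearly tight. It is a quantitative form of the phenomenon in *A Few Experts Suffice* (2026). We include a proof because we need the number of admitted experts to be linear in the logarithm of their total number.

**Theorem 3.** *Let $p,T\ge2$. Suppose that each $f_t$ is convex and $G$-Lipschitz in the $L_1$ norm on $\{w:\|w\|_1\le B\}$. Put $\Lambda=k\log p+\log T$. There is a learner with footprint $O(k\Lambda\log T)$ such that $\mathbb ER_T(w^*)=O(BG\sqrt{T\Lambda})$ for every $k$-sparse $w^*$ in this ball.*

*Proof.* See Appendix G.

Take $T$ to be a large fixed power of $k\log p$. The regret in Theorem 3 is then far below the bounds of Theorems 1 and 2, and the footprint is $O(k^2\log p\cdot\log(k\log p))$. For classification, this determines the necessary footprint to within a factor $O(\log^2(k\log p))$.

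## 5 Practical Remarks

The quadratic cost comes from the order of the data. Suppose that the examples are drawn independently from a fixed distribution, such as the uniform distribution on a training set. Assume that $\|x_t\|_\infty\le1$ and that $l$ is $G$-Lipschitz in the prediction. After $1,2,4,\dots$ examples, refit the best $k$-sparse vector in the $L_1$ ball of radius $B$. The fit on $2^i$ examples has expected excess risk $O(BG\sqrt{2^{-i}\log p})$ (Kakade et al., 2008). Summing gives expected regret $O(BG\sqrt{T\log p})$ with footprint $O(k\log T)$. Random sampling of a stored data set can thus reduce the number of selected features by a factor of nearly $k\log p$.

Our results have three limits. They concern turnover within one run, and do not bound the agreement between runs that Ma and Zheng measure by Cohen's kappa. The hard streams are worst-case constructions with large constants. Finally, the learner of Theorem 3 simulates all $\binom pk$ supports, so it establishes tightness but is not a practical method.

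## 6 Conclusion

Competing with $k$ features on an arbitrarily ordered stream takes about $k^2\log p$ features in total, even when the labels contain no noise. No rule for truncation, purging or stability selection can avoid this cost, and a nearly quadratic cost remains for extremely sparse data. For least squares, our proof needs $\log p$ to be a power of $k$, although the power can be arbitrarily small. Whether the quadratic bound holds there with polynomially many features remains open.

## References

- *A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions* (2026). arXiv:2612.28113.
- Alon, Awerbuch, Azar, Buchbinder and Naor (2009). The online set cover problem. *SIAM J. Comput.*
- Altschuler and Talwar (2018). Online learning over a finite action set with limited switching. *COLT.*
- Arora, Babai, Stern and Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*
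- Awerbuch, Azar, Fiat and Leighton (1996). Making commitments in the face of uncertainty: how to pick a winner almost every time. *STOC.*
- Berinde, Gilbert, Indyk, Karloff and Strauss (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton.*
- Beygelzimer, Hazan, Kale and Luo (2015). Online gradient boosting. *NIPS.*
- Duchi and Singer (2009). Efficient online and batch learning using forward backward splitting. *JMLR.*
- Foster, Kale and Karloff (2016). Online sparse linear regression. *COLT.*
- Friedman (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*
- Guruswami, Umans and Vadhan (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM.*
- Hemenway, Ron-Zewi and Wootters (2017). Local list recovery of high-rate tensor codes and applications. *FOCS.*
- Hemenway and Wootters (2015). Linear-time list recovery of high-rate expander codes. *ICALP.*
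- Kakade, Sridharan and Tewari (2008). On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS.*
- Langford, Li and Zhang (2009). Sparse online learning via truncated gradient. *JMLR.*
- Ma and Zheng (2016). Stabilized sparse online learning for sparse data. arXiv:1604.06498.
- Meinshausen and Bühlmann (2010). Stability selection. *J. R. Stat. Soc. B.*
- Sipser and Spielman (1996). Expander codes. *IEEE Trans. Inf. Theory.*
- Steinhardt, Wager and Liang (2014). The statistics of streaming sparse regression. arXiv:1412.4182.
- Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR.*
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML.*

## Appendix A: Proof of Lemma 1

Start with $P=\Omega$. While some feature outside $P$ has at most $\alpha n/(2D)$ symbols outside $\Gamma(P)$, add it to $P$. At every step,
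$$|\Gamma(P)|\le nL+\frac{\alpha n}{2D}|P|.$$
Let $P_b$ be the part of $P$ in block $b$. Each point lies in $D$ blocks, so as long as $|P|\le K$,
$$\alpha n|P|\le\sum_b|\Gamma(P_b)|\le D|\Gamma(P)|\le DnL+\frac{\alpha n}2|P|.$$
This gives $|P|\le2DL/\alpha\le K-1$. Since $P$ grows by one feature at a time, the bound persists by induction. Let $\bar\Omega$ be the final set. ∎

## Appendix B: Proof of Lemma 2

Let $\Omega$ be the active set just before a phase begins. Given the history, the new pin $(i,A)$ is uniform among $2M$ pins with disjoint sets. At most $M$ of these contain a symbol that is old for $\Omega$. Hence with probability at least $1/2$ the new pin contains no old symbol.

In that case, rigidity implies that every round of the phase is stalled unless the active set grows by at least $g$ during the phase. Such growth occurs in at most $r/4$ phases. The expected number of stalled rounds is therefore at least $(r/2-r/4)\lfloor T/r\rfloor\ge T/8$. ∎

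Given the path of pins, whether round $t$ is stalled is determined before its example is drawn. We use this in Appendices E and F.

## Appendix C: Proof of Lemma 3

**The graph.** Take $n=2^{16}$. For all large $k$ there is a simple $n$-regular graph on $k$ vertices with second eigenvalue at most $2\sqrt{n-1}+1\le n/64$ (Friedman, 2008). By the expander mixing lemma, the number $e(U)$ of edges inside a vertex set $U$ satisfies $2e(U)\le n|U|^2/k+n|U|/64$. Thus
$$e(U)\le n|U|/64\qquad\text{whenever }|U|\le k/64. \tag{1}$$
The points are the edges. Each vertex gives one block, consisting of its incident edges.

**The local codes.** Let $Q=q^j=|\Sigma|$ and $K=16L+1$, so that $Q\ge(8K)^{12}$. Include each element of $\Sigma^n$ in a code $C_0$ independently with probability $Q^{-n/3}$.

Consider lists of $s\le K$ distinct elements of $\Sigma^n$ that contain fewer than $ns/4$ symbols. Such a list is specified by the entries that repeat an earlier symbol, the earlier element copied in each case, and the values of the remaining entries. There are thus at most $(2K)^{ns}Q^{ns/4}$ such lists. The expected number that lie in $C_0$, summed over $s$, is at most
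$$\sum_{s\ge1}\bigl(2KQ^{-1/12}\bigr)^{ns}\le\sum_{s\ge1}4^{-ns}<\tfrac14 .$$
By Chebyshev's inequality, $|C_0|\ge Q^{2n/3}/2$ with probability above $1/2$. Fix a $(K,1/4)$-expanding code $C_0$ of at least this size.

Let the codes $C_b$ be independent uniform translates of $C_0$. Translation preserves expansion. The expected number of words is
$$Q^{nk/2}\bigl(|C_0|/Q^n\bigr)^k\ge2^{-k}Q^{nk/6}.$$
Fix translates with at least this many words.

**Rigidity.** Apply Lemma 1 with $\alpha=1/4$ and $D=2$. Declare the symbols in $\Gamma(\bar\Omega)$ old and all others new. There are at most $16nL=M$ old symbols. Each feature outside $\bar\Omega$ contains more than $n/16$ new symbols, and features in $\bar\Omega$ contain none.

Let $w\ge0$ meet a pin that has no old symbol. Define
$$u_b=\sum_{c:\,(b,c)\notin\bar\Omega}|w_{b,c}|,\qquad v_{b,i}=\sum_{\sigma:\,(i,\sigma)\text{ new}}|\mu_{b,i}(\sigma)|. \tag{2}$$
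Then $v_{b,i}\le u_b$. Since $w\ge0$, we also have $\sum_{i\in b}v_{b,i}\ge nu_b/16$. The pin gives $\sum_bu_b\ge1/2$.

For an edge $i$ with endpoints $b$ and $b'$,
$$v_{b,i}+v_{b',i}\le2\min(u_b,u_{b'})+\|\mu_{b,i}-\mu_{b',i}\|_1. \tag{3}$$
Suppose that $w$ has fewer than $k/64$ nonzero coordinates outside $\Omega$. Then (1) applies to every level set of $u$, so
$$\sum_{\text{edges }\{b,b'\}}\min(u_b,u_{b'})=\int_0^\infty e(\{b:u_b>\lambda\})\,d\lambda\le\frac n{64}\sum_bu_b.$$
Summing (3) over the edges gives
$$\frac n{16}\sum_bu_b\le\frac n{32}\sum_bu_b+\operatorname{dis}(w).$$
Hence $\operatorname{dis}(w)\ge n/64>1$, a contradiction.

**The pinning tree.** A word has $P=nkj/2$ digit positions, and there are at least $2^{-k}q^{P/3}$ words. Let $Z$ be the set of words that satisfy the pins so far. Call a digit value *popular* at a position if at least $|Z|/(2Pq)$ words of $Z$ have that value there.

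At least half of the words in $Z$ have only popular digits. So if $|Z|\ge2(2M)^P=2q^{P/12}$, some position has at least $2M$ popular values. We branch on $2M$ of them.

Each branching divides $|Z|$ by at most $2Pq\le q^2$. After at most $kj\le P/12$ branchings, we still have $|Z|\ge2^{-k}q^{P/6}\ge2q^{P/12}$. The construction therefore reaches depth $kj$, with a nonempty set of words at every leaf. ∎

## Appendix D: Proof of Lemma 4

**Two consequences of expansion.** Let a code be $(K,1-\varepsilon)$-expanding. List at most $K$ distinct codewords, with weights $\omega_1\ge\omega_2\ge\dots\ge0$. Let $\kappa_l$ count the symbols of the $l$th codeword that occur in an earlier one. Expansion gives $\kappa_1+\dots+\kappa_l\le\varepsilon nl$ for every $l$. Summation by parts yields
$$\sum_l\kappa_l\omega_l\le\varepsilon n\sum_l\omega_l. \tag{4}$$

First, every $K$-sparse real vector $w$ indexed by codewords satisfies
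$$\sum_{(i,\sigma)}\Bigl(\sum_{c:\,c_i=\sigma}|w_c|-\Bigl|\sum_{c:\,c_i=\sigma}w_c\Bigr|\Bigr)\le2\varepsilon n\|w\|_1. \tag{5}$$
To see this, order the codewords by decreasing $|w_c|$. Each bracket is at most twice the sum of $|w_c|$ over the codewords containing $(i,\sigma)$, excluding the first. Now apply (4). This argument is due to Berinde et al. (2008).

Second, let $C_1$ and $C_2$ be $(K,1-\varepsilon_1)$- and $(K,1-\varepsilon_2)$-expanding. Then the code $C_1\times C_2$, whose letters are pairs, is $(K,1-\varepsilon_1-\varepsilon_2)$-expanding. Indeed, group a set $P$ of at most $K$ pairs by first component, and list the groups by decreasing size. Symbols repeated within a group number at most $\varepsilon_2n|P|$. A symbol repeated from an earlier group requires a repeat in the first component. By (4), with the group sizes as weights, there are at most $\varepsilon_1n|P|$ of these.

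**The base code.** We use Theorem 3.3 of Guruswami et al. (2009), with their parameter $h$ equal to 2. Let $E$ be an irreducible polynomial of degree $d$ over $\mathbb F_n$. Encode a polynomial $f$ of degree less than $d$ by placing at each position $y\in\mathbb F_n$ the letter
$$\bigl(f(y),\ (f^2\bmod E)(y),\ \dots,\ (f^{2^{s-1}}\bmod E)(y)\bigr).$$
Their theorem states that the encodings of any set $P$ of at most $2^s$ polynomials contain at least $(n-(d-1)s)|P|$ symbols.

Since $n$ is a power of two, this code $C_0$ is $\mathbb F_2$-linear. Regard it as a subspace of $\mathbb F_2^{[n]\times[\ell]}$, where $\ell=s\log_2n$. Choose
$$s=(2D+1)\log_2n,\qquad J=\ell^{D-1},\qquad\varepsilon=\frac1{16D},\qquad d=\Bigl\lfloor\frac{\varepsilon n}{Js}\Bigr\rfloor.$$
Then $d=\Theta(n/(\log n)^{2D-1})$, and $K=2^s$ is at least $4DL+1$.

**The system.** The points are $[n]^D$, and the blocks are the $Dn^{D-1}$ axis-parallel lines. The alphabet is $\Sigma=\mathbb F_2^{[\ell]^D}$, so an element of $\Sigma^X$ is a binary array indexed by $([n]\times[\ell])^D$.

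The restriction of such an array to a line has $J$ slices indexed by $[n]\times[\ell]$, one for each choice of the bit indices in the other directions. The local code requires every slice to lie in $C_0$. It is thus the $J$-fold product of $C_0$, which is $(K,1-\varepsilon)$-expanding by the second consequence above. Every element of the tensor power $C_0^{\otimes D}$ is a word. The number of features is $k\,2^{Jd\log_2n}=2^{\Theta(n)}$.

**The pinning tree.** Fix a set $Y\subseteq\mathbb F_n$ of size $d$. By interpolation, the map from $C_0$ to the bits of $(f(y))_{y\in Y}$ is a linear bijection. So is its $D$th tensor power. Hence $(\log_2n)^D$ designated bits can be prescribed freely and simultaneously at all points of $Y^D$. For large $n$, we have $2^{(\log_2n)^D}\ge2M$. Pinning these bits one point at a time gives a tree of depth $d^D$.

**Rigidity.** Apply Lemma 1 with $\alpha=1/2$, and declare the symbols in $\Gamma(\bar\Omega)$ old. There are at most $4DnL=M$ of them. Each feature outside $\bar\Omega$ contains more than $n/(4D)=4\varepsilon n$ new symbols.

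Put $\lambda_j=\frac12(\varepsilon/2)^j$ and $\delta=\lambda_{D-1}/2$. Let an $L$-sparse vector $w$ meet a pin at the point $i_0$ that has no old symbol. Define $u_b$ and $v_{b,i}$ by (2). As before, $v_{b,i}\le u_b$. Applying (5) to the coordinates of block $b$ outside $\bar\Omega$ gives
$$\sum_{i\in b}v_{b,i}\ge4\varepsilon nu_b-2\varepsilon nu_b=2\varepsilon nu_b.$$
Consequently, at least $\varepsilon n$ points of $b$ have $v_{b,i}\ge\varepsilon u_b$.

Call a point $i$ *$j$-heavy* if $v_{b,i}\ge\lambda_j$ for some line $b$ through it. The marginals of two lines at a common point differ by at most $\operatorname{dis}(w)\le\delta$ in the $L_1$ norm. So for $j\le D-1$, every line $b'$ through a $j$-heavy point $i$ has
$$u_{b'}\ge v_{b',i}\ge\lambda_j-\delta\ge\lambda_j/2.$$
Such a line therefore contains at least $\varepsilon n$ points that are $(j+1)$-heavy.

The point $i_0$ is $0$-heavy. Apply the last statement in directions $1,\dots,D-1$ in turn. After $j$ steps there are at least $(\varepsilon n)^j$ distinct $j$-heavy points that agree with $i_0$ in all coordinates beyond the $j$th. The lines through them in direction $j+1$ are disjoint, which continues the induction.

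At the end we obtain at least $(\varepsilon n)^{D-1}$ distinct lines in direction $D$, each with $u_b>0$. Each supplies a nonzero coordinate of $w$ outside $\Omega$. So we may take $g=(\varepsilon n)^{D-1}$. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

**Parameters.** We construct a $(k+1)$-sparse comparator; replacing $k$ by $k-1$ changes only the constants. Apply Lemma 3 with
$$L=\lceil k^2\log p\rceil,\qquad j=\Bigl\lfloor\frac{\log p}{2n\log q}\Bigr\rfloor.$$
For large $C$, we have $j\ge1$ and $j=\Theta(\log p/\log(k\log p))$. The system has at most $kq^{jn}\le k\sqrt p\le p-1$ features. Add one bias feature, and pad with zero features. The tree has depth $kj\le T$, so Lemma 2 applies to every learner with footprint at most $k^2j/256$.

**Examples.** Let $\mathcal I$ list the rows $\pm a$ for $a\in\mathcal R$, together with the unit vectors of the system's features. Every word satisfies $\langle a,w^z\rangle\ge0$ for all $a\in\mathcal I$. Each feature occurs in $2n+1$ rows of $\mathcal I$. Put $N=(2n+1)L$.

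We write the bias coordinate first. When the current pin is $\pi$, an example is one of the following, each with probability $1/2$:
$$(-N,\ a_\pi)\qquad\text{or}\qquad\Bigl(1,\ \sum_{a\in I}a\Bigr).$$
Here $I$ includes each row of $\mathcal I$ independently with probability $1/N$. The label is $+1$. Multiplying each example and its label by a common random sign would balance the classes without affecting the argument.

If $z$ satisfies all the pins, then $(1,(N+1)w^z)$ has margin at least one on every example. Dividing the examples by $N$ and multiplying this vector by $N$ gives the required bounds on entries and norm. Rescaling does not affect mistakes, so we work with the unscaled examples.

**Stalled rounds cause mistakes.** Suppose that $(w_0,w)$, with $w$ being $L$-sparse, errs with probability less than $1/(8N)$. Call a row $a\in\mathcal I$ *relevant* if $\langle a,w\rangle\ne0$. There are at most $N$ relevant rows. We draw three conclusions.

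- With probability at least $1/8$, the example is of the second kind and $I$ contains no relevant row. Hence $w_0>0$.
- For each relevant row $a$, with probability at least $1/(8N)$ the example is of the second kind and $a$ is the only relevant row in $I$. Hence $\langle a,w\rangle>-w_0$.
- The example of the first kind is classified correctly. Hence $\langle a_\pi,w\rangle>Nw_0$.

Let $v=w/(Nw_0)$, with positive and negative parts $v^+$ and $v^-$. At most $nL$ consistency rows are nonzero on $v$, so $\operatorname{dis}(v)\le nL/N$. Also $\|v^-\|_1\le L/N$. Therefore
$$\operatorname{dis}(v^+)\le\operatorname{dis}(v)+n\|v^-\|_1\le1,\qquad\langle a_\pi,v^+\rangle\ge1.$$
Thus $v^+$ is a nonnegative vector that meets the pin, and its support lies in that of $w$.

It follows that the learner errs with probability at least $1/(8N)$ in each stalled round. By Lemma 2, it makes at least $T/(64N)$ mistakes in expectation. By averaging, the same bound holds on some fixed stream.

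A mistake costs at least $1$ in hinge loss and at least $\log2$ in logistic loss. After multiplication by $\log(200N)$, the comparator has hinge loss zero and logistic loss at most $1/(200N)$ per round. Since $(\log2)/64>1/200$ and $N=O(k^2\log p)$, Theorem 1 follows. ∎

**Sparse data.** Apply Lemma 3 with $k_0$ blocks, $j=1$ and $L=k_0^2$. Each pin now specifies a single symbol.

For each marginal $\mu_{b,i}(\sigma)$ with at least one summand, arrange the summands as the leaves of a balanced binary tree. Give each internal node a new feature, and impose the equation that its weight is the sum of its children's weights. In the consistency rows and pin rows, replace each marginal by the root of its tree. Every row now has at most three nonzero entries. The number of features is polynomial in $k_0$, and $w^z$ extends to a $0/1$ solution with $O(k_0\log k_0)$ nonzero coordinates.

Let $\mathcal I$ list both signs of the tree and consistency equations, together with the unit vectors. Put $N=(n+1)|\mathcal I|$. Draw each example uniformly from $(-N,a_\pi)$ and the vectors $(1,a)$, $a\in\mathcal I$. The comparator is defined and rescaled as before.

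Suppose that $(w_0,w)$ classifies all of these correctly. Then $w_0>0$, since both signs of each equation occur. The vector $v=w/(Nw_0)$ violates each row of $\mathcal I$ by less than $1/N$, and its pinned root exceeds one. Sum the errors within each tree and restrict $v$ to the original features. This gives
$$\operatorname{dis}(v)\le\frac{|\mathcal I|}N,\qquad\|v^-\|_1\le\frac{|\mathcal I|}N,\qquad\langle a_\pi,v\rangle\ge1-\frac{|\mathcal I|}N\ge\frac12.$$
So $v^+$ meets the pin.

Apply Lemma 2 to the original features in $\Omega_t$. A learner with footprint at most $k_0^2/256$ then makes at least $T/(8|\mathcal I|+8)$ expected mistakes. Taking $k_0$ to be a small constant times $k/\log k$ proves the corollary. ∎

## Appendix F: Proof of Theorem 2

Take the system of Lemma 4, so that $\log p=\Theta(n)=\Theta(k^{1/(D-1)})$. For large $n$, its tree has depth $r\le k^2$ and $gr\le L$. Moreover,
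$$gr=\Theta\Bigl(\frac{k^2\log p}{(\log k)^{D(2D-1)}}\Bigr).$$
Hence Lemma 2 applies to the learners in the theorem.

Let $\rho=\sqrt{DnL}/\delta$. When the current pin is $\pi$, draw independent uniform signs $\xi_0$ and $(\xi_a)_{a\in\mathcal R}$, and set
$$x=\xi_0a_\pi+\rho\sum_{a\in\mathcal R}\xi_aa,\qquad y=\xi_0.$$
If $z$ satisfies all the pins, then $y=\langle w^z,x\rangle$ in every round. For any $w$,
$$\mathbb E(\langle w,x\rangle-y)^2=(\langle a_\pi,w\rangle-1)^2+\rho^2\sum_{a\in\mathcal R}\langle a,w\rangle^2. \tag{6}$$

Suppose that round $t$ is stalled and $w$ is supported on $\Omega_t$. Then $w$ does not meet the pin, which leaves two cases.

- If $\langle a_\pi,w\rangle<1/2$, the first term of (6) exceeds $1/4$.
- Otherwise $\operatorname{dis}(w)>\delta$. At most $DnL$ consistency rows are nonzero on $w$, so by Cauchy–Schwarz the second term is at least $\rho^2\delta^2/(DnL)=1$.

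Each stalled round therefore costs at least $1/4$ in expectation, and the expected total loss is at least $T/32$. By averaging, this holds on some fixed stream. Dividing the features by $\rho Dn+1$ and multiplying $w^z$ by the same number gives the bounds on entries and norm.

For nonlinear learners, replace the signs by standard Gaussians. Equation (6) is unchanged. Given the pins and the past, $(x_t,y_t)$ is a centered Gaussian vector and $\Omega_t$ is fixed. The conditional expectation of $y_t$ given the coordinates in $\Omega_t$ is then linear in those coordinates. So no predictor has expected loss below $1/4$ in a stalled round. ∎

## Appendix G: Proof of Theorem 3

Divide the losses by $2BG$, so that any two points of the ball differ in loss by at most one per round. Projected online gradient descent on a support $S$ then has regret at most $\sqrt{kT}$ against every vector of the ball supported on $S$ (Zinkevich, 2003). Define the *deficit* of a sequence $b$ at time $t$ as
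$$\sum_{\tau\le t}f_\tau(b_\tau)-\min_S\sum_{\tau\le t}f_\tau(e^S_\tau).$$

**The gain of a thread.** Consider a round in step 3 of Algorithm 1. Put $\lambda=Z_{t-1}/(1+Z_{t-1})$ and $u=\eta(f_t(b_t)-f_t(e_t^S))$. Since $|u|\le\eta\le1/2$, we have $e^{u-\eta^2}\le1+u$. Hence
$$\log\frac{1+Z_t}{1+Z_{t-1}}=\log\bigl(1-\lambda+\lambda e^{u-\eta^2}\bigr)\le\lambda u.$$
By convexity, $\lambda u/\eta$ is at most the loss that the thread saves in this round.

At admission, $Z\le e^{1/2}$, so $\log(1+Z)\le1$. At retirement, $\log(1+Z)\ge3$. Thus the cumulative saving is always at least $-1/\eta$, and it is at least $2/\eta$ from retirement onward.

**The failure probability.** Condition on the earlier threads. This fixes the input and all the scores, because the stream is fixed in advance. Let $t^*$ be the first round in which some score reaches $h$. Say that the thread *fails* if $t^*$ exists and the thread has not retired by the end of that round.

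Suppose that $t^*$ exists, and ignore for the moment the rule about nonpositive thresholds. Order the pairs $(t,S)$ by time and then by the tie-breaking order. Let $H_S$ be the maximum of $s_t(S)$ over those $t\le t^*$ for which $(t,S)$ precedes every threshold crossing by another support. Put $H_S=-\infty$ if there is no such $t$.

Then $H_S$ is independent of $\theta_S$, and $S$ is admitted by time $t^*$ exactly when $\theta_S\le H_S$. All thresholds are at most $h$, so these events partition the probability space. If $\theta_S\le H_S-3$, the thread retires by $t^*$. The exponential distribution gives
$$\Pr(\theta_S\le H_S-3)\ge e^{-1/16}\Pr(\theta_S\le H_S).$$
Finally, some threshold is nonpositive with probability at most $\binom pke^{-h/48}\le1/16$. The conditional probability of failure is therefore at most $1-e^{-1/16}+1/16\le1/8$.

**One stage halves the deficit.** Let $\nu=\lceil4h\rceil$. Suppose that the input has deficit at most $\Delta$ at all times, where $4\sqrt{\nu T}\le\Delta\le T$. Run $\nu$ threads in series with $\eta=2\nu/\Delta\le1/8$. By the Azuma–Hoeffding inequality, at most $\nu/3$ of them fail, except with probability $e^{-\nu/12}\le T^{-16}$. Assume that at most $\nu/3$ fail.

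Fix a time $t$. If the input of a thread has deficit at least $\Delta/4$ at time $t$, then one of its scores is at least
$$\eta\Delta/4-\eta^2T\ge\nu/4\ge h.$$
That thread has either failed or retired by time $t$. There are two cases.

- If every thread's input has deficit at least $\Delta/4$, the final deficit is at most $\Delta-(4\nu/3-\nu/3)/\eta=\Delta/2$.
- Otherwise, take the last thread whose input has deficit below $\Delta/4$. Only this thread and the later failing threads can increase the deficit. The final deficit is at most $\Delta/4+(1+\nu/3)/\eta\le\Delta/2$.

**All stages.** Start from $b_t=0$, whose deficit is at most $T$. Connect stages in series with $\Delta=T,T/2,\dots$, for as long as $\Delta\ge4\sqrt{\nu T}$. There are at most $\log_2T$ stages. Each thread admits at most $k$ features, so the footprint is at most $k\nu\log_2T$.

With probability at least $1-1/T$, the final deficit is at most $4\sqrt{\nu T}$, and it never exceeds $T$. In the original units,
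$$\mathbb ER_T(w^*)\le2BG\bigl(4\sqrt{\nu T}+\sqrt{kT}+1\bigr).$$
Since $\nu=O(\Lambda)$, the theorem follows. ∎
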